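\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Dissipativity and the Minimax Regret of Online Linear Control with Nonconvex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online control of a known stable linear system with bounded adversarial disturbances and unconstrained inputs, against linear dynamic controllers with geometrically decaying responses. The costs need not be convex. Each is locally Lipschitz and has a bounded, possibly indefinite, matrix lower bound on its curvature, which is revealed after the decision. For every disturbance sequence and every sequence of curvature matrices, we determine the minimax regret of deterministic controllers up to constants that depend on neither sequence nor on the horizon $T$. One controller attains it without knowing the sequences in advance. For a constant curvature matrix and worst-case disturbances, we then classify all systems with nonzero actuator and sensor responses. The regret is $\Theta(T)$ if Popov's frequency-domain dissipation inequality fails, $\Theta(\log^2 T)$ if it holds with an output-strict margin, and $\Theta(T^\beta)$ otherwise, for an explicit rational $\beta\in(0,1/2]$. Every such rational occurs. Randomization does not improve the sublinear rates.
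\end{abstract}

\section{Introduction}

In online control, a controller acts on a dynamic system while an adversary selects the disturbances and the costs. The controller is judged by its regret, which is its excess cost over $T$ steps relative to the best policy of a comparator class. For a known linear system, the attainable regret depends on the curvature of the costs.

Cohen et al. \cite{cohen} obtained $O(\sqrt T)$ regret for changing quadratic costs and Gaussian noise. Agarwal et al. \cite{agarwal} obtained $\tilde O(\sqrt T)$ for convex costs and adversarial disturbances. Polylogarithmic regret for strongly convex costs was first proved with stochastic excitation \cite{ahs,ssh}. Foster and Simchowitz \cite{foster} removed the excitation for fixed quadratic costs, and Simchowitz \cite{simchowitz} did so for changing strongly convex costs. More recently, Xu \cite{xu} treated general policy classes, again with convex or strongly convex costs.

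Muthirayan, Yuan and Khargonekar \cite{myk} asked what lies between these two regimes. For i.i.d.\ noise of known distribution and convex costs with strong convexity modulus $t^{-\alpha}$, they obtained regret $\tilde O(T^{\min\{\alpha,1/2\}})$ with a regularization tuned to $\alpha$. They did not give a lower bound, and they pointed to the lack of tools for nonconvex costs.

A scalar modulus is a coarse description of a control cost. A cost may be curved in some directions, flat in others and concave in the rest. An energy harvester, for example, minimizes the product of a force and a velocity. Classical optimal control accommodates such costs because the dynamics couple their arguments. What matters there is dissipativity, which can be tested in the frequency domain \cite{willems,hill}. This leads to the question we address: {\it what is the optimal regret for a given system and given curvature matrices, whatever their signs?}

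\subsection{Our Contribution}

We answer this question for deterministic controllers of known stable systems with unconstrained inputs.

Theorem \ref{thm:instance} gives an explicit quantity $\Lambda_T$, computed from the system, the disturbances and the curvature matrices, that equals the minimax regret up to constants. {\it No convexity or statistical assumption is made.} The upper bound is attained by one adaptive controller, which solves a convex quadratic program in each step. The lower bound applies even to controllers that know all disturbances and curvature matrices in advance.

Theorem \ref{thm:class} evaluates the worst case of $\Lambda_T$ when the curvature matrix is constant. {\it Sublinear regret is possible exactly when the system is dissipative for that matrix, and polylogarithmic regret exactly when it is output-strictly dissipative.} The possible orders of the regret are
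\[
\log^2T,\qquad T^\beta\ \text{ with }\ \beta\in\mathbb Q\cap(0,\tfrac12],\qquad T,
\]
with no logarithmic gap between the upper and lower bounds. Intermediate rates therefore arise even when the curvature does not change with time.

Two limitations should be noted. First, the linear lower bound is not claimed for a randomized controller facing an oblivious adversary. The sublinear lower bounds of Theorem \ref{thm:class} do hold in that model. Second, our controller keeps the arguments of the cost bounded, but its inputs may grow polynomially if the transfer function from the input to those arguments loses rank on the unit circle. This cannot happen when the input is itself one of the arguments, as in \cite{ssh,myk}.

\subsection{Other Related Work}

{\it Online optimization}: Bartlett, Hazan and Rakhlin \cite{bhr} introduced the balance between regularization and cumulative curvature that is used in \cite{myk}. Our $\Lambda_T$ is an indefinite matrix version of it. Our adversary builds on the quadratic games of Abernethy et al. \cite{abrt}. Charikar, Pabbaraju and Tewari \cite{cpt} study nonconvex losses without dynamics, and prove matching bounds in terms of a scalar cumulative curvature. Our upper bound uses the be-the-leader argument \cite{kalai}, and quadratic surrogates and a log-determinant inequality as in \cite{hak}.

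{\it Online control}: The idea of measuring parameter movement in a norm determined by the disturbances is due to Simchowitz \cite{simchowitz}, whose analysis needs strong convexity and an invertibility condition on the system. We remove both requirements. Yan, Wang and Zhao \cite{yan} treat varying scalar curvature of convex costs with bandit feedback. For nonconvex problems, Bhatia and Sridharan \cite{bhatia} give nonconstructive minimax bounds, and Lin et al. \cite{lin} bound a local notion of regret.

{\it Dissipativity}: Adding a telescoping storage term to make a fixed cost positive is standard in linear quadratic theory and economic predictive control \cite{willems,angeli}. This device already suggests a fast rate when the frequency inequality is strict. It does not give the converse, the rates on the boundary of the inequality, or a result for adversarial curvature sequences.

{\it Notation}: Signals vanish for $t\le0$, and $q$ denotes the unit delay. A transfer function $F(q)=\sum_iF^{[i]}q^i$ is {\it stable} if it is real rational with no pole in $|q|\le1$. We write $\norm{F}_\infty=\max_{|q|=1}\norm{F(q)}$. The norm $\norm{\cdot}$ is the Euclidean or operator norm, $\norm{\cdot}_F$ is the Frobenius norm, and $\norm{x}_H^2=x^\top Hx$. A star denotes the conjugate transpose, and $e_j$ is a coordinate vector. For a sequence of matrices $X$ we put $[X]_t=\sum_{s\le t}X_s^\top X_s$. Constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the system and on the parameters $R_M,\gamma,L$ below. In results about a constant curvature matrix they may also depend on that matrix.

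\section{Problem Preliminaries}

We consider the standard generalized plant
\begin{equation}\label{eq:sys}
\begin{aligned}
x_{t+1}&=Ax_t+Bu_t+B_ww_t,\qquad x_1=0,\\
y_t&=Cx_t+D_ww_t,\\
z_t&=C_zx_t+D_zu_t+D_{zw}w_t .
\end{aligned}
\end{equation}
Here $u_t\in\mathbb R^{d_u}$ is the input, $w_t$ the disturbance, $y_t\in\mathbb R^{d_y}$ the measurement and $z_t\in\mathbb R^{d_z}$ the argument of the cost. The model of \cite{ssh,myk} is the case in which $z_t=(y_t,u_t)$ and $w_t$ consists of a process noise and a measurement noise, so that $B_w=[I\ 0]$ and $D_w=[0\ I]$.

Let $y^{nat}$ and $z^{nat}$ be the outputs under zero input. Then $z=z^{nat}+Gu$ and $y^{nat}=G_ww$, where
\[
G(q)=D_z+qC_z(I-qA)^{-1}B,\qquad G_w(q)=D_w+qC(I-qA)^{-1}B_w .
\]

At step $t$ the controller $\mathcal C$ observes $y_t$, chooses any $u_t\in\mathbb R^{d_u}$ and pays $l_t(z_t)$. It receives information about $l_t$ only afterwards.

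A linear dynamic controller $\pi$, fed by the measurements, produces inputs of the form
\begin{equation}\label{eq:drc}
u^\pi_t=\sum_{i\ge0}M^{[i]}y^{nat}_{t-i}.
\end{equation}
Fix $R_M>0$ and $\gamma\in(0,1)$. The comparator class $\Pi$ consists of the linear dynamic controllers with
\[
\sum_{i\ge0}\gamma^{-2i}\norm{M^{[i]}}_F^2\le R_M^2 .
\]
Any given stabilizing controller belongs to $\Pi$ for suitable $R_M$ and $\gamma$. The regret is
\[
R_T(\mathcal C)=\sum_{t=1}^Tl_t(z_t)-\min_{\pi\in\Pi}\sum_{t=1}^Tl_t(z_t^\pi),
\]
where $z^\pi$ is generated by $\pi$ under the same disturbances.

\subsection{Assumptions}

\begin{assumption}\label{ass:sys}
The system matrices are known, the spectral radius of $A$ is less than one, and neither $G$ nor $G_w$ is identically zero.
\end{assumption}

The last condition only excludes systems in which all comparators have the same cost.

\begin{assumption}\label{ass:noise}
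The disturbances are arbitrary subject to $\norm{w_t}\le1$.
\end{assumption}

For the analysis we set $w_t=0$ for $t>T$.

\begin{assumption}\label{ass:cost}
For each $t$ there is a symmetric matrix $Q_t$ with $\norm{Q_t}\le1$ such that $l_t(z)-z^\top Q_tz$ is convex. Moreover,
\[
|l_t(z)-l_t(z')|\le L\max\{1,\norm z,\norm{z'}\}\norm{z-z'}.
\]
After step $t$ the controller receives $Q_t$ and a vector $g_t$ such that, for all $z$,
\begin{equation}\label{eq:model}
l_t(z)\ge l_t(z_t)+g_t^\top(z-z_t)+(z-z_t)^\top Q_t(z-z_t).
\end{equation}
\end{assumption}

Such a $g_t$ always exists, and $\norm{g_t}\le L\max\{1,\norm{z_t}\}$. For a twice differentiable cost, the curvature condition reads $\nabla^2l_t\succeq2Q_t$, and $g_t=\nabla l_t(z_t)$. The bound $\norm{Q_t}\le1$ is a normalization. Convex costs have $Q_t=0$, and the costs in \cite{myk} have $Q_t$ equal to a nonnegative multiple of the identity. We allow $Q_t$ to be singular or indefinite.

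\section{Online Control Algorithm}

We first describe the parameterization of the controller. We then present the algorithm, which we call the {\it disturbance response controller with adaptive regularization} (DRC-AR), and state the results.

\subsection{Online Disturbance Response Controller}

We use the disturbance response form \eqref{eq:drc} from \cite{ssh}. A controller can compute $y_t^{nat}$ by subtracting the effect of its own past inputs from $y_t$. In particular, every finite sequence $(M^{[i]})$ is realized by a linear dynamic controller. Let the vector $P$ list the entries of $\gamma^{-i}M^{[i]}/R_M$ for $0\le i<T$. Over $T$ steps, $\Pi$ corresponds exactly to the unit ball $\norm P\le1$, and
\[
u_t^P=U_tP,\qquad z_t^P=z_t^{nat}+Y_tP,\qquad Y=GU.
\]
The matrix $U_t$ is built from $y^{nat}_1,\dots,y^{nat}_t$. The columns of $U_t$ and $Y_t$ that belong to lag $i$ have norm $O(\gamma^i)$. Hence $\norm{U_t}_F$ and $\norm{Y_t}_F$ are $O(1)$.

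The usual online controller applies $u_t=U_tP_t$. Near a zero of $G$, however, a change of $P_t$ can disturb $z$ much more than the size of $Y_t$ suggests. We avoid this by adapting the parameter after those zeros have acted.

\begin{lemma}\label{lem:factor}
Every stable transfer matrix $G$ of normal rank $r$ factors as $G=KZV$, where
\begin{enumerate}
\item $V$ is a square real polynomial matrix with a polynomial inverse;
\item $Z=[\diag(Z_1,\dots,Z_r)\ \ 0]$, and each $Z_i$ is a monic real polynomial whose roots all lie on the unit circle;
\item $K$ is stable and has full column rank at every point of the unit circle.
\end{enumerate}
\end{lemma}

The proof is in Appendix A. Put $S=ZVU$, so that $Y=KS$. Our controller chooses the virtual input $v_t=S_tP_t$ and applies
\begin{equation}\label{eq:input}
u=V^{-1}\begin{bmatrix}\diag(1/Z_1,\dots,1/Z_r)\\0\end{bmatrix}v .
\end{equation}
This filter is causal because $Z_i(0)\ne0$. It gives $z-z^{nat}=Kv$, which is bounded. If $G$ has constant rank on the unit circle, then every $Z_i=1$ and $u$ is bounded too. If $G$ has full column rank there, we may take $K=G$ and $Z=V=I$, which gives $u_t=U_tP_t$.

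\subsection{Online Disturbance Response Controller: DRC-AR}

\subsubsection{Adaptive Regularization}

The cumulative curvature seen by the parameter is
\[
H_t=\sum_{s\le t}Y_s^\top Q_sY_s .
\]
It need not be positive semidefinite or increasing in $t$. We write
\[
H_t^\lambda=\lambda I+H_t,\qquad a_t(\lambda)=\tr\big(Y_t(H_t^\lambda)^{-1}Y_t^\top\big).
\]

\begin{definition}\label{def:adm}
A number $\lambda\ge1$ is {\it admissible at time $t$} if
\[
H_s^\lambda\succeq\frac\lambda2I\ \text{ for all }s\le t,\qquad\text{and}\qquad\sum_{s\le t}a_s(\lambda)\le\lambda .
\]
We denote by $\Lambda_T=\Lambda_T(w_{1:T},Q_{1:T})$ the least number that is admissible at time $T$.
\end{definition}

The admissible numbers form a closed half-line, which can only shrink as $t$ grows.

\subsubsection{Adaptive Regularization for Control}

Let $\delta_t=(Kv)_t=z_t-z_t^{nat}$. The surrogate loss is
\begin{equation}\label{eq:sur}
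f_t(P)=g_t^\top(Y_tP-\delta_t)+(Y_tP-\delta_t)^\top Q_t(Y_tP-\delta_t).
\end{equation}
The individual $f_t$ may be nonconvex. Admissibility ensures that the objective in step 5 of Algorithm \ref{alg} is a strictly convex quadratic.

\begin{algorithm}[H]
\caption{DRC-AR}\label{alg}
Input: the system, $R_M$ and $\gamma$. Set $P_1=0$. For $t=1,\dots,T$:
\begin{enumerate}
\item Observe $y_t$, and compute $y_t^{nat}$, $U_t$, $S_t$ and $Y_t$.
\item Set $v_t=S_tP_t$, and apply the input $u_t$ given by \eqref{eq:input}.
\item Receive $g_t$ and $Q_t$, and form $f_t$ by \eqref{eq:sur}.
\item Let $\lambda_t$ be the least power of two that is admissible at time $t$.
\item Let $P_{t+1}$ minimize $F_t(P)=\lambda_t\norm P^2+\sum_{s\le t}f_s(P)$ over $\norm P\le1$.
\end{enumerate}
\end{algorithm}

\subsubsection{Main Results}

The first theorem shows that $\Lambda_T$ is the minimax regret of each instance, up to constants.

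\begin{theorem}\label{thm:instance}
Suppose Assumptions \ref{ass:sys}--\ref{ass:cost} hold. There are positive constants $c_1,c_2,c_3$, and a constant $L_0$ depending only on the system, $R_M$ and $\gamma$, such that the following hold for every $T$, $w_{1:T}$ and $Q_{1:T}$.
\begin{enumerate}
\item[(i)] DRC-AR has regret $R_T\le c_1\Lambda_T$.
\item[(ii)] Let $L\ge L_0$, and let $\mathcal C$ be any deterministic controller. It may know $w_{1:T}$ and $Q_{1:T}$ in advance, and it may see each past cost function in full. There are costs satisfying Assumption \ref{ass:cost} with these matrices $Q_t$ for which $R_T(\mathcal C)\ge c_2\Lambda_T-c_3$.
\end{enumerate}
\end{theorem}

The two parts are proved in Appendices A and B. Part (i) holds on every sequence, and hence against adaptive adversaries. For example, when $Q_t=t^{-\alpha}I$ with $\alpha\ge0$, it gives
\begin{equation}\label{eq:myk}
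R_T\lesssim\min\{T^\alpha\log^2T,\sqrt T\}
\end{equation}
for $T\ge2$. These are the rates of \cite{myk}, now with adversarial disturbances and without knowledge of $\alpha$.

We next take $Q_t=Q$ for all $t$. The costs themselves still change adversarially. The {\it Popov function} is
\[
\Psi(q)=G(q)^*QG(q),\qquad|q|=1 .
\]

\begin{definition}\label{def:diss}
The system is {\it dissipative for $Q$} if $\Psi\succeq0$ on the unit circle. It is {\it output-strictly dissipative} if $\Psi\succeq\epsilon G^*G$ there for some $\epsilon>0$. For a dissipative system, let $\kappa$ be the least number in $[0,1]$ such that
\begin{equation}\label{eq:kappa}
\norm{G(q)n}^2\lesssim\big(n^*\Psi(q)n\big)^{1-\kappa}\quad\text{for all }|q|=1\text{ and }n\in\mathbb C^{d_u}\text{ with }\norm n\le\norm{G_w(q)},
\end{equation}
where $0^0=1$.
\end{definition}

This is the frequency-domain form of dissipativity in which the storage function may have either sign, also called cyclo-dissipativity \cite{hill}. By homogeneity in $n$ and continuity in $q$, $\kappa=0$ exactly when the system is output-strictly dissipative. Appendix C shows that the least number exists, and expresses it through orders of vanishing on the unit circle.

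Let $\mathcal R_T(Q)$ be the infimum over deterministic controllers of the worst regret over all disturbances and costs that satisfy the assumptions with $Q_t=Q$.

\begin{theorem}\label{thm:class}
Suppose Assumptions \ref{ass:sys}--\ref{ass:cost} hold with $Q_t=Q$ and $L\ge L_0$. As $T\to\infty$:
\begin{enumerate}
\item[(i)] If the system is not dissipative for $Q$, then $\mathcal R_T(Q)=\Theta(T)$.
\item[(ii)] If it is output-strictly dissipative, then $\mathcal R_T(Q)=\Theta(\log^2T)$.
\item[(iii)] In all other cases $\kappa$ is a rational number in $(0,1]$, and
\[
\mathcal R_T(Q)=\Theta(T^\beta),\qquad\beta=\frac\kappa{1+\kappa}.
\]
\end{enumerate}
DRC-AR attains each of these rates. The lower bounds in (ii) and (iii) also hold for the expected regret of randomized controllers with integrable inputs, against an oblivious adversary.
\end{theorem}

The proof is in Appendix C. The next corollary, proved in Appendix D, describes which rates occur.

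\begin{corollary}\label{cor}
Under the hypotheses of Theorem \ref{thm:class}:
\begin{enumerate}
\item In the model of \cite{ssh,myk}, the minimax regret is $\Theta(\log^2T)$ if $\Psi$ is positive definite on the unit circle. It is $\Theta(\sqrt T)$ if $\Psi$ is positive semidefinite there and singular somewhere, and $\Theta(T)$ otherwise.
\item For every rational $\beta\in(0,1/2]$ there are a system \eqref{eq:sys} and a matrix $Q$ such that $\mathcal R_T(Q)=\Theta(T^\beta)$ and DRC-AR has bounded inputs.
\item Consider the energy harvesting model $x_{t+1}=\frac12x_t+u_t+w_t$, with force $u_t$ and velocity $x_{t+1}-x_t$. Let $z_t=(u_t,x_{t+1}-x_t)$, and let the previous velocity $y_t=x_t-x_{t-1}$ be measured. Let the cost be $u_t(x_{t+1}-x_t)+\epsilon u_t^2$ plus an adversarial convex function of $z_t$, where $|\epsilon|\le1/2$. The minimax regret is $\Theta(\log^2T)$ for $\epsilon>0$, $\Theta(T^{1/3})$ for $\epsilon=0$, and $\Theta(T)$ for $\epsilon<0$.
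\end{enumerate}
\end{corollary}

\section{Conclusion}

We determined, up to constants, the minimax regret of deterministic online control of a known stable linear system under arbitrary bounded matrix constraints on the curvature of the costs. For a constant curvature matrix, dissipativity takes the place of convexity, and output-strict dissipativity takes the place of strong convexity. Between the two lie exactly the rational powers of $T$ up to $\sqrt T$. We have not determined the regret under hard input limits, or that of randomized controllers against oblivious adversaries when dissipativity fails.

\section*{Appendix A: Proof of Lemma \ref{lem:factor} and Theorem \ref{thm:instance}(i)}

{\it Factorization.} Choose a real polynomial $d$ with no root in $|q|\le1$ such that $dG$ is a polynomial matrix. The Smith form over $\mathbb R[q]$ \cite{kailath} gives
\begin{equation}\label{eq:smith}
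dG=E\,[\diag(d_1,\dots,d_r)\ \ 0]\,V .
\end{equation}
Here the $d_i$ are nonzero polynomials, $V$ has a polynomial inverse, and $E$ consists of $r$ columns of a polynomial matrix with a polynomial inverse. Let $Z_i$ be the monic factor of $d_i$ that contains its roots on the unit circle. It is real because these roots come in conjugate pairs. Then $K=E\diag(d_i/Z_i)/d$ proves the lemma. $\blacksquare$

We turn to the regret bound. We will use the Cauchy--Schwarz inequality in the form
\begin{equation}\label{eq:cs}
\norm{Y_tx}^2\le a_t(\lambda)\norm x^2_{H_t^\lambda}\qquad\text{whenever }H_t^\lambda\succ0 .
\end{equation}

{\it Step 1: reduction to parameter movement.} The signals $v$, $\delta$ and $z$ are $O(1)$, and hence so is $g_t$. For $P,P'$ in the unit ball it follows that
\begin{equation}\label{eq:lip}
|f_t(P)|\lesssim\norm{Y_tP-\delta_t},\qquad|f_t(P)-f_t(P')|\lesssim\norm{Y_t(P-P')}.
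\end{equation}
By \eqref{eq:model}, $l_t(z_t)-l_t(z_t^P)\le-f_t(P)$. Thus $R_T\le\lambda_T-\min F_T$, where minima are over the unit ball. Put $F_0(P)=\norm P^2$. Since $\lambda_t\ge1$ is nondecreasing,
\[
\min F_t=F_t(P_{t+1})\ge\min F_{t-1}+f_t(P_{t+1}).
\]
Summing over $t$ and using \eqref{eq:lip} gives
\[
R_T\lesssim\lambda_T+\sum_{t\le T}\norm{Y_tP_{t+1}-\delta_t}.
\]

Let $\Delta_s=P_{s+1}-P_s$. Since $Y=KS$ and $\delta=Kv$,
\[
Y_tP_{t+1}-\delta_t=\sum_{i\le t}K^{[t-i]}S_i(P_{t+1}-P_i)=\sum_{i\le s\le t}K^{[t-i]}S_i\Delta_s .
\]
The coefficients of $K$ decay geometrically. The rational matrix
\[
K^+(q)=\big(K(1/q)^\top K(q)\big)^{-1}K(1/q)^\top
\]
has no pole on the unit circle, so its two-sided Laurent coefficients decay geometrically as well. Moreover $S=K^+Y$. Substituting this and summing the geometric series, we obtain, for a constant $\rho<1$,
\begin{equation}\label{eq:move}
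R_T\lesssim\lambda_T+\sum_{s=1}^T\sum_{i\ge1}\rho^{|s-i|}\norm{Y_i\Delta_s}.
\end{equation}

{\it Step 2: one epoch.} Let $[t_0,t_1]$ be a maximal interval on which $\lambda_s$ has a constant value $\lambda$. Consider the terms of \eqref{eq:move} with $s\in[t_0,t_1]$. Those with $s=t_0$ or $i>t_1$ sum to $O(1)$, because $\norm{Y_i\Delta_s}=O(1)$.

For $t_0<s\le t_1$ we have $F_s=F_{s-1}+f_s$. Optimality of $P_{s+1}$ for $F_s$ and of $P_s$ for $F_{s-1}$ gives
\[
\norm{\Delta_s}^2_{H_s^\lambda}\le F_s(P_s)-F_s(P_{s+1})\le f_s(P_s)-f_s(P_{s+1})\lesssim\norm{Y_s\Delta_s}.
\]
By \eqref{eq:cs}, $\norm{\Delta_s}^2_{H_s^\lambda}\lesssim a_s(\lambda)$.

Now let $i\le t_1$. We have $\norm{H_i-H_s}\lesssim|s-i|$ and $H_s^\lambda\succeq I/2$. Therefore $\norm{\Delta_s}^2_{H_i^\lambda}\lesssim(1+|s-i|)a_s(\lambda)$, and \eqref{eq:cs} yields
\[
\norm{Y_i\Delta_s}\lesssim(1+|s-i|)^{1/2}\big(a_i(\lambda)+a_s(\lambda)\big).
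\]
The epoch thus contributes $O(1+\sum_{i\le t_1}a_i(\lambda))$ to \eqref{eq:move}. This is $O(\lambda)$, since $\lambda$ is admissible at time $t_1$.

The values of $\lambda$ in different epochs are distinct powers of two. Their sum is at most $2\lambda_T\le4\Lambda_T$. $\blacksquare$

\section*{Appendix B: Proof of Theorem \ref{thm:instance}(ii)}

Fix a constant $b\ge1$ with $\norm{Y_t}\le b/2$ for all $t$ and all disturbances. Suppose that $\lambda\ge6b^2$ is not admissible at time $T$. We will force regret at least $\lambda\min\{1/8,1/d_z\}$. This proves the theorem when $\Lambda_T\ge12b^2$, by taking $\lambda=\Lambda_T/2$. For smaller $\Lambda_T$ it suffices that the costs $\norm{z-z_t^{nat}}^2$ force nonnegative regret.

{\it Step 1: the costs.} The adversary maintains a vector $\hat P_t$ and a number $\Gamma_t$, both initially zero. It plays step $t$ as follows, provided that
\begin{equation}\label{eq:go}
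\norm{\hat P_{t-1}}\le\tfrac12\qquad\text{and}\qquad H_{t-1}^\lambda\succeq\tfrac\lambda2I .
\end{equation}
Since $\norm{H_t-H_{t-1}}\le b^2/4$, we then have $H_t^\lambda\succeq\lambda I/4$. Put $\Sigma_t=Y_t(H_t^\lambda)^{-1}Y_t^\top$ and
\[
\xi(z)=z-z_t^{nat}-Y_t\hat P_{t-1}.
\]
The controller's $z_t$ is determined by the earlier costs. Let $n$ be a top unit eigenvector of $\Sigma_t$, with its sign chosen so that $n^\top\xi(z_t)\ge0$. Let $\nu$ be the unit vector bisecting the angle between $n$ and $\xi(z_t)$, with $\nu=n$ if $\xi(z_t)=0$. Then
\begin{equation}\label{eq:bisect}
\nu^\top\xi(z_t)\ge\frac{\norm{\xi(z_t)}}{\sqrt2},\qquad\nu^\top\Sigma_t\nu\ge\frac{\norm{\Sigma_t}}2\ge\frac{a_t(\lambda)}{2d_z}.
\end{equation}
The adversary chooses
\[
l_t(z)=\xi(z)^\top Q_t\xi(z)+3b\,\nu^\top\xi(z)+\big(\norm{\xi(z)}-b\big)_+^2 .
\]
This cost satisfies Assumption \ref{ass:cost} if $L_0$ is large enough. With $r=\norm{\xi(z_t)}$, the controller pays
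\[
l_t(z_t)\ge-r^2+2br+(r-b)_+^2\ge0 .
\]
For $\norm P\le1$ we have $\xi(z_t^P)=Y_t(P-\hat P_{t-1})$, which has norm at most $b$. The last term of $l_t$ therefore vanishes for every comparator.

{\it Step 2: the potential.} Define
\[
\hat P_t=\hat P_{t-1}-\frac{3b}2(H_t^\lambda)^{-1}Y_t^\top\nu,\qquad\Gamma_t=\Gamma_{t-1}+\frac{9b^2}4\nu^\top\Sigma_t\nu .
\]
Completing the square shows by induction that, for $\norm P\le1$,
\begin{equation}\label{eq:pot}
-\sum_{s\le t}l_s(z_s^P)=\Gamma_t+\lambda\norm P^2-\norm{P-\hat P_t}^2_{H_t^\lambda}.
\end{equation}
Since the controller's costs are nonnegative, \eqref{eq:pot} is a lower bound on its regret against $P$ up to time $t$. By \eqref{eq:bisect}, $\Gamma_t\ge\sum_{s\le t}a_s(\lambda)/d_z\ge0$. Also $\norm{\hat P_t-\hat P_{t-1}}\le3b^2/\lambda\le1/2$, so $\norm{\hat P_t}\le1$.

{\it Step 3: stopping.} Stop after the first step $t$ such that $t=T$ or \eqref{eq:go} fails for the next step. There are three cases.
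\begin{enumerate}
\item If $\norm{\hat P_t}>1/2$, take $P=\hat P_t$. Then \eqref{eq:pot} is at least $\lambda/4$.
\item If $\norm{\hat P_t}\le1/2$ and $H_t^\lambda$ has an eigenvalue below $\lambda/2$, take a corresponding unit eigenvector $x$ with $x^\top\hat P_t\ge0$. For $P=\hat P_t+x/2$ we have $1/2\le\norm P\le1$, and \eqref{eq:pot} is at least $\lambda/4-\lambda/8$.
\item Otherwise $t=T$, and $H_s^\lambda\succeq\lambda I/2$ for all $s\le T$. As $\lambda$ is not admissible, $\sum_sa_s(\lambda)>\lambda$. For $P=\hat P_T$, \eqref{eq:pot} is at least $\lambda/d_z$.
\end{enumerate}
In any remaining steps use $l_s(z)=\norm{z-z_s^P}^2$, which is allowed because $Q_s\preceq I$. The regret against $P$ cannot decrease in these steps. $\blacksquare$

\section*{Appendix C: Proof of Theorem \ref{thm:class}}

By Theorem \ref{thm:instance}, the statements about deterministic controllers follow once we find the order of $\sup_w\Lambda_T$. We take $T$ large throughout. We first record a standard estimate.

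\begin{lemma}\label{lem:logdet}
Let $X$ be a sequence of matrices acting on $P$. Suppose that the diagonal entries of $[X]_T$ belonging to lag $i$ are $O(\eta\gamma^{2i})$. Then, for $\lambda>0$,
\[
\sum_{t\le T}\tr\big(X_t(\lambda I+[X]_t)^{-1}X_t^\top\big)\lesssim\log^2(2+\eta/\lambda).
\]
\end{lemma}

{\it Proof.} By concavity of $\log\det$, the sum is at most $\log\det(I+[X]_T/\lambda)$. Hadamard's inequality bounds this by $d_ud_y\sum_{i\ge0}\log(1+O(\eta\gamma^{2i}/\lambda))$. The first $O(\log(2+\eta/\lambda))$ terms are each $O(\log(2+\eta/\lambda))$, and the rest sum to $O(1)$. $\blacksquare$

\medskip
{\it Step 1: systems that are not dissipative.} A large constant multiple of $T$ is always admissible, so $\Lambda_T\lesssim T$.

Suppose that $n_0^*\Psi(q_0)n_0<0$ at $q_0=e^{-\mathrm i\omega}$. By continuity we may assume that $q_0\ne\pm1$ and that some entry $(G_w)_{jk}(q_0)$ is nonzero. There is a real vector polynomial $n(q)$ of degree at most one with $n(q_0)=n_0$. Take $w_t=e_k\cos\omega t$. Let $P$ represent $M(q)=c\,n(q)e_j^\top$, with $c>0$ small enough that $\norm P\le1$.

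Up to a geometrically decaying transient, $Y_tP=\operatorname{Re}(\xi e^{\mathrm i\omega t})$ for a vector $\xi$ with $\xi^*Q\xi<0$. Since $q_0^2\neq1$,
\[
P^\top H_TP=\tfrac T2\,\xi^*Q\xi+O(1).
\]
Admissibility requires $H_T\succeq-\lambda I/2$. Hence $\Lambda_T\gtrsim T$, which proves (i).

\medskip
{\it Step 2: a normal form.} From now on $\Psi\succeq0$. The matrix Fej\'er--Riesz theorem \cite{fejer} states that a matrix trigonometric polynomial that is positive semidefinite on the unit circle equals $J^*J$ there, for some matrix polynomial $J$. Apply it to $|d|^2\Psi$, with $d$ as in \eqref{eq:smith}. Write $J=J_1+\mathrm iJ_2$ with real polynomials $J_1,J_2$. Since $|d|^2\Psi$ has real coefficients, $J_1-\mathrm iJ_2$ is also a factor. Averaging the two factorizations gives
\[
\Psi=W^*W,\qquad W=\frac1d\begin{bmatrix}J_1\\J_2\end{bmatrix},
\]
and $W$ is stable.

Apply Lemma \ref{lem:factor} to $W$. In Steps 2--4, $V$ and $Z_i$ refer to this factorization, and $Z_i=0$ when $i$ exceeds the normal rank of $W$. Also write $G_w=Z_0\tilde G_w$, where the monic real polynomial $Z_0$ collects the common unit-circle zeros of the entries of $G_w$. Then $\tilde G_w$ is stable and $\norm{\tilde G_w}\asymp1$ on the circle. For $1\le i\le d_u$ put
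\[
n_i=V^{-1}e_i,\qquad h_i=Z_0Gn_i,\qquad p_i=Z_0Z_i .
\]

Any $n$ in \eqref{eq:kappa} has the form $Z_0\sum_i\alpha_in_i$ with $\alpha_i=O(1)$. For this vector, $Gn=\sum_i\alpha_ih_i$ and $\norm{Wn}\asymp\sum_i|\alpha_ip_i|$. It follows that \eqref{eq:kappa} is equivalent to
\begin{equation}\label{eq:scalar}
\norm{h_i}\lesssim|p_i|^{1-\kappa}\quad\text{on the unit circle, for every }i.
\end{equation}
Indeed, necessity follows by taking $n$ to be a small multiple of $Z_0n_i$, and sufficiency follows from $|\alpha_i|\lesssim|\alpha_i|^{1-\kappa}$.

If $p_i\equiv0$ and $h_i\not\equiv0$ for some $i$, then $\kappa=1$. Otherwise
\begin{equation}\label{eq:orders}
\kappa=\max\Big(\{0\}\cup\Big\{1-\frac{\operatorname{ord}_\zeta h_i}{\operatorname{ord}_\zeta p_i}\ :\ h_i\not\equiv0,\ p_i(\zeta)=0\Big\}\Big),
\end{equation}
where $\operatorname{ord}_\zeta$ is the order of vanishing at $\zeta$. In both cases $\kappa$ exists and is rational.

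Build $\tilde U$ from $\tilde G_ww$ in the same way that $U$ is built from $G_ww$. Then $U=Z_0\tilde U$. Let $X^i$ be the $i$th row of $V\tilde U$. Its entries belonging to lag $j$ are $O(\gamma^j)$, and
\[
Y=\sum_ih_iX^i .
\]
Let $u$ equal $UP$ up to time $t$ and vanish afterwards. Parseval's identity gives
\[
\sum_s(Gu)_s^\top Q(Gu)_s=\sum_s\norm{(Wu)_s}^2\gtrsim\sum_s\big|(Z_ie_i^\top Vu)_s\big|^2\ge P^\top[p_iX^i]_tP .
\]
By stability, the terms with $s>t$ contribute $O(\norm P^2)$ to each of the first two sums. Hence, for constants $c,c'>0$ and all $t$ and $i$,
\begin{equation}\label{eq:prefix}
\norm{H_t-[WU]_t}\le c',\qquad H_t\succeq c\,[p_iX^i]_t-c'I .
\end{equation}

\medskip
{\it Step 3: upper bounds.} Let $\max\{1,2c'\}\le\lambda\le T$. By \eqref{eq:prefix},
\[
H_t^\lambda\succeq\tfrac\lambda2I+c\,[p_iX^i]_t .
\]
Define the seminorm
\[
N(X)=\Big(\sum_{t\le T}\tr\big(X_t(H_t^\lambda)^{-1}X_t^\top\big)\Big)^{1/2}.
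\]
Then $\lambda$ is admissible as soon as $N(Y)^2\le\lambda$, and $N(Y)\le\sum_iN(h_iX^i)$.

Fix $i$ with $h_i\not\equiv0$ and drop the index. Causality and Parseval's identity give $[\phi X]_t\preceq\norm\phi_\infty^2[X]_t$ for every stable column $\phi$. Therefore
\begin{equation}\label{eq:Na}
N(\phi X)\lesssim\norm\phi_\infty\sqrt{T/\lambda}.
\end{equation}
Suppose in addition that $p\not\equiv0$, and that $\norm{\phi/p}_\infty\lesssim\mu$ and $\norm\phi_\infty\lesssim\mu\sigma$ for some $\mu,\sigma>0$. All roots of $p$ lie on the circle, so $\phi/p$ is stable. Hence $H_t^\lambda$ dominates a constant multiple of $\lambda I+[\phi X/\mu]_t$. Lemma \ref{lem:logdet}, applied to $\phi X/\mu$ with $\eta=\sigma^2T$, gives
\begin{equation}\label{eq:Nb}
N(\phi X)\lesssim\mu\log(2+\sigma^2T/\lambda).
\end{equation}

If $\kappa=0$, then \eqref{eq:scalar} and \eqref{eq:Nb} with $\mu=\sigma=1$ give $N(Y)\lesssim\log T$, so $\Lambda_T\lesssim\log^2T$. If $\kappa=1$, then \eqref{eq:Na} gives $N(Y)^2\lesssim T/\lambda$, so $\Lambda_T\lesssim\sqrt T$.

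For $0<\kappa<1$ we split $h$ into frequency bands by causal filters. Write $p=\prod_\zeta(q-\zeta)^{m_\zeta}$. For $0<\sigma\le1$ put
\[
\epsilon_\zeta=\sigma^{1/m_\zeta},\qquad p_\sigma=\prod_\zeta\big(q-(1+\epsilon_\zeta)\zeta\big)^{m_\zeta},\qquad\chi_\sigma=(1-p/p_\sigma)^{1+\deg p}.
\]
The filter $\chi_\sigma$ is stable. On the circle, $|q-(1+\epsilon)\zeta|^2=(1+\epsilon)|q-\zeta|^2+\epsilon^2$. It follows that $|p_\sigma|\asymp|p|+\sigma$, uniformly in $\sigma$.

Each first-order factor of $p/p_\sigma$ has modulus at most one. It differs from one by $\epsilon_\zeta/|q-(1+\epsilon_\zeta)\zeta|$. This number is at most one, and its $m_\zeta$th power is $O(\sigma/|p_\sigma|)$. Consequently
\begin{equation}\label{eq:chi}
|\chi_\sigma|\lesssim\frac\sigma{|p|+\sigma},\qquad|1-\chi_\sigma|\lesssim\Big|\frac p{p_\sigma}\Big|\lesssim\frac{|p|}{|p|+\sigma}.
\end{equation}

Let $\sigma_k=2^{-k}$, and choose $k_0\ge0$ with $\sigma_{k_0}^2\asymp\lambda/T$. Decompose
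\[
h=h\chi_{\sigma_{k_0}}+\sum_{k=0}^{k_0}\phi_k,\qquad\phi_0=h(1-\chi_{\sigma_0}),\qquad\phi_k=h(\chi_{\sigma_{k-1}}-\chi_{\sigma_k})\ \ (k\ge1).
\]
From \eqref{eq:scalar}, \eqref{eq:chi} and the inequality $|p|^{1-\kappa}\sigma^\kappa\le|p|+\sigma$, we obtain
\[
\norm{\phi_k/p}_\infty\lesssim\sigma_k^{-\kappa},\qquad\norm{\phi_k}_\infty\lesssim\sigma_k^{1-\kappa},\qquad\norm{h\chi_{\sigma_{k_0}}}_\infty\lesssim\sigma_{k_0}^{1-\kappa}.
\]
Apply \eqref{eq:Na} to the first term of the decomposition and \eqref{eq:Nb} to the others. With $j=k_0-k$, this gives
\[
N(hX)\lesssim\sigma_{k_0}^{-\kappa}\sum_{j\ge0}2^{-j\kappa}(1+j)\lesssim(T/\lambda)^{\kappa/2}.
\]
Thus $N(Y)^2\lesssim(T/\lambda)^\kappa$, and a large constant multiple of $T^{\kappa/(1+\kappa)}$ is admissible.

\medskip
{\it Step 4: the lower bound in (iii).} There are an index $i$ and points $q_T=e^{-\mathrm i\omega_T}$ such that
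\[
|p_i(q_T)|^2\lesssim T^{\beta-1},\qquad\norm{h_i(q_T)}^2\gtrsim T^{2\beta-1}.
\]
For $\kappa=1$, take a fixed point at which $p_i=0$ and $h_i\ne0$. For $\kappa<1$, take $q_T$ near a root that attains the maximum in \eqref{eq:orders}, with $|p_i(q_T)|^2\asymp T^{\beta-1}$. Near that root $\norm{h_i}\asymp|p_i|^{1-\kappa}$, and $(1-\beta)(1-\kappa)=1-2\beta$.

Choose an entry with $|(\tilde G_w)_{jk}(q_T)|\gtrsim1$. Let $P$ represent a small constant multiple of $M(q)=n_i(q)e_j^\top$, so that $\norm P\le1$. Take $w_t=e_k\cos(\omega_Tt+\varphi)$. Up to transients of energy $O(1)$, the signal $YP$ is a sinusoid of amplitude $\asymp\norm{h_i(q_T)}$, and $WUP$ is a sinusoid of amplitude $O(|p_i(q_T)|)$.

At each time, the squared norms of a sinusoid with phases $0$ and $\pi/2$ add up to its squared amplitude. For one of these two phases we therefore have, using \eqref{eq:prefix},
\[
P^\top[Y]_TP\gtrsim T^{2\beta},\qquad\max_{t\le T}P^\top H_tP\lesssim T^\beta .
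\]
For an admissible $\lambda$, summing \eqref{eq:cs} over $t$ gives $T^{2\beta}\lesssim\lambda(\lambda+T^\beta)$. Hence $\Lambda_T\gtrsim T^\beta$.

\medskip
{\it Step 5: the lower bound in (ii).} Let $\lambda$ be admissible. We have $H_t\preceq[Y]_t$, and $\lambda I+[Y]_t$ is at most a constant multiple of $\lambda I+[Y]_{t-1}$. By concavity of $\log\det$,
\begin{equation}\label{eq:lowdet}
\lambda\ge\sum_ta_t(\lambda)\gtrsim\sum_t\tr\big(Y_t(\lambda I+[Y]_{t-1})^{-1}Y_t^\top\big)\ge\log\det(I+[Y]_T/\lambda).
\end{equation}
Choose nonzero entries $G_{i'i}$ and $(G_w)_{jk}$, and call their product $\phi$. Let $w$ consist of unit impulses in coordinate $k$, spaced $\lceil\sqrt T\rceil$ steps apart. Consider the $m$-dimensional space of parameters $M(q)=\mu(q)e_ie_j^\top$ with $\deg\mu<m$, where $m\le\log T$. For a unit vector $P$ in this space, the coefficient vector of $\mu$ has norm at least $R_M\gamma^m$.

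The response of coordinate $i'$ of $YP$ to one impulse is $\phi\mu$. Its first $m$ values after the delay of $\phi$ are obtained from the coefficients of $\mu$ by a triangular Toeplitz matrix. That matrix has bounded entries and a fixed nonzero diagonal, so its inverse has norm $e^{O(m)}$. Earlier impulses change these $m$ values by an amount exponentially small in $\sqrt T$. Thus $P^\top[Y]_TP\gtrsim\sqrt Te^{-O(m)}$.

With $m$ equal to a small constant multiple of $\log T$, the matrix $[Y]_T$ has $m$ eigenvalues of size at least $T^{1/4}$. Now \eqref{eq:lowdet} gives $\lambda\gtrsim\log T\cdot\log(1+T^{1/4}/\lambda)$, and hence $\Lambda_T\gtrsim\log^2T$.

\medskip
{\it Step 6: randomized controllers.} In \eqref{eq:smith}, $E$ and $G$ have the same range at all but finitely many points of the circle. By continuity, $E^*QE\succeq0$ on the whole circle. Let $E^+$ be a polynomial left inverse of $E$, and put $m=\deg E+\deg E^+$.

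For any input sequence, $\delta=Gu$ satisfies $\delta=E\psi$ with $\psi=E^+\delta$. Set $\psi$ to zero after time $T$. The resulting output agrees with $\delta$ up to time $T$, and its later energy is $O(\sum_{T-m<t\le T}\norm{\delta_t}^2)$. Parseval's identity therefore gives a constant $c''\ge1$, depending only on the system, such that
\begin{equation}\label{eq:convex}
\sum_{t\le T-m}\delta_t^\top Q\delta_t+c''\sum_{T-m<t\le T}\norm{\delta_t}^2\ge0\qquad\text{for all inputs.}
\end{equation}

Given a randomized controller, define a deterministic one that applies its expected input for each fixed history of disturbances and costs. Against this controller, use the disturbances of Step 4 or Step 5 and the costs of Appendix B, with horizon $T-m$. Let $P$ be the comparator selected there. In the last $m$ steps use $l_t(z)=c''\norm{z-z_t^P}^2$, which is allowed for $L_0$ large enough and cannot decrease the regret against $P$.

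This cost sequence is fixed before any randomization takes place. By \eqref{eq:convex} and Assumption \ref{ass:cost}, its total is a convex function of $u_{1:T}$. By Jensen's inequality, the randomized controller pays at least as much in expectation as the deterministic one. $\blacksquare$

\section*{Appendix D: Proof of Corollary \ref{cor} and Eq. \eqref{eq:myk}}

{\it Case 1.} The input is a component of $z$, so $\norm{G(q)n}\asymp\norm n$ on the circle. The measurement noise gives $\norm{G_w(q)}\ge1$. If $\Psi\succ0$ everywhere, compactness gives output-strict dissipativity. If $\Psi\succeq0$ has a null vector somewhere, then \eqref{eq:kappa} forces $\kappa=1$. Theorem \ref{thm:class} gives the three rates.

{\it Case 2.} For integers $0\le k<m$, take the finite impulse response system
\[
G(q)=\begin{bmatrix}1\\(1-q)^{m-k}\end{bmatrix},\qquad G_w(q)=(1-q)^k,\qquad Q=\diag(0,1).
\]
At $q=1$, $h_1$ vanishes to order $k$ and $p_1$ to order $m$. By \eqref{eq:orders}, $\kappa=1-k/m$, which takes every rational value in $(0,1]$. Hence $\beta=(m-k)/(2m-k)$ takes every rational value in $(0,1/2]$. The inputs of DRC-AR are bounded because $G$ has full column rank on the circle.

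{\it Case 3.} Put $\phi(q)=(1-q)/(1-q/2)$. Then $G=(1,\phi)^\top$, $G_w=q\phi$, and
\[
\Psi(q)=\epsilon+\operatorname{Re}\phi(q)=\epsilon+\frac34\,\frac{|1-q|^2}{|1-q/2|^2}.
\]
This is positive for $\epsilon>0$, and negative at $q=1$ for $\epsilon<0$. For $\epsilon=0$, the orders in \eqref{eq:orders} at $q=1$ are $1$ and $2$. Thus $\kappa=1/2$ and $\beta=1/3$.

{\it Eq. \eqref{eq:myk}.} If $Q_t=t^{-\alpha}I$, then $H_t\succeq T^{-\alpha}[Y]_t\succeq0$. Lemma \ref{lem:logdet}, applied to $T^{-\alpha/2}Y$, gives $\sum_ta_t(\lambda)\lesssim T^\alpha\log^2T$ for all $\lambda\ge1$. We also have $\sum_ta_t(\lambda)\lesssim T/\lambda$. Hence $\Lambda_T\lesssim\min\{T^\alpha\log^2T,\sqrt T\}$, and Theorem \ref{thm:instance}(i) applies. $\blacksquare$

\end{document}
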